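# Proper Karush-Kuhn-Tucker Conditions under Guignard-Type Regularity: the Size of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Rizvi proved that, under a generalized Abadie regularity condition, every Borwein-properly efficient point of a smooth multiobjective problem satisfies the proper Karush-Kuhn-Tucker (PKKT) conditions. For problems with $\ell\ge2$ objectives we use a scale of weaker conditions of order $k=1,\dots,\ell$, the first of which follows from Guignard's constraint qualification. We prove that order $k$ gives PKKT conditions at all Borwein-properly efficient points whose values lie outside a purely $(\ell-k)$-unrectifiable set. For $k=\ell$ this set is empty, and for $k=1$ its $(\ell-1)$-dimensional measure is zero. We characterize the measures on the space of reference points for which it is always negligible. For analytic constraints, $C^\infty$ objectives and $k<\ell$, its dimension is at most $\ell-k-1$, and this bound is attained. Finally, for $C^1$ data with closed upper image, Guignard's qualification gives PKKT conditions at a residual set of efficient values, with no properness assumption.

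**Keywords** Multiobjective optimization, Regularity conditions, Guignard constraint qualification, Borwein-properly efficient solutions, Proper Karush-Kuhn-Tucker conditions, Unrectifiable sets.

**AMS subject classification.** 90C29, 90C46, 28A75

## 1 Introduction

A multiplier rule for a multiobjective problem involves every objective only when all the objective multipliers are positive. One then says that the *proper Karush-Kuhn-Tucker* (PKKT) conditions hold. They can fail at efficient points of very regular problems, so they are usually studied at points that are properly efficient in the sense of Kuhn and Tucker [1], Geoffrion [2] or Borwein [3].

Maeda [4] obtained PKKT conditions at efficient points from an assumption on both objectives and constraints. Burachik and Rizvi introduced the generalized Abadie regularity condition (GARC). They showed that it gives PKKT conditions at Geoffrion-properly efficient points [5], and then at Borwein-properly efficient points [6, Theorem 3.2]. Second-order and nonsmooth results of this type appear in [7, 8, 9].

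With one objective, the weakest constraint qualification is Guignard's [10]. With several objectives it no longer suffices [11, 12]. Haeser and Ramos [13] found its replacement for weakly efficient points, a condition that depends on the number of objectives. Stein and Volk [14] extended their approach to properly efficient points and PKKT conditions. These works settle what must be assumed to have multipliers at a given point for all choices of the objectives. They do not say how much of the Pareto front of a given problem is lost when less is assumed.

Our aim is to answer this question. For $\ell$ objectives we consider regularity conditions $(R_1)\Leftarrow\dots\Leftarrow(R_\ell)$. GARC implies all of them, and Guignard's qualification implies $(R_1)$. Let $\mathcal E_k$ be the set of values of locally Borwein-properly efficient points at which $(R_k)$ holds and PKKT conditions fail. We prove the following.

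- For differentiable data, $\mathcal E_k$ is purely $(\ell-k)$-unrectifiable (Theorem 3.1). The case $k=\ell$ contains the theorem of [6]. That case is close to [13, 14], and our contribution concerns $k<\ell$.
- For analytic constraints and $k<\ell$, the set $\mathcal E_k$ has dimension at most $\ell-k-1$ when the objectives are $C^\infty$, and $\mathcal E_{\ell-1}$ is always countable (Theorem 3.2). One quadratic constraint attains the dimension bound.
- A finite measure on the reference hyperplane gives measure zero to the projection of $\mathcal E_k$ for every problem if and only if its decomposability bundle has dimension at least $\ell-k$ almost everywhere (Theorem 3.3).
- For $C^1$ data with closed upper image, Guignard's qualification gives PKKT conditions at a residual set of all efficient values. It is the weakest constraint qualification that does so (Theorem 3.4 and Corollary 3.3).

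Several of our tools are borrowed. The idea of obtaining multipliers for almost every parameter from a value function goes back to Clarke [15]. We enlarge the ordering cone as in Henig [16] and use the reference points of Pascoletti and Serafini [17]. The density argument in Theorem 3.4 is of Arrow-Barankin-Blackwell type [18], and the use of stratifications together with Sard's theorem follows [19]. Theorem 3.3 rests on results of Alberti and Marchese [20] and of Marchese and Schioppa [21].

Section 2 gives the definitions, the regularity conditions and four lemmas. Section 3 contains the main results and the examples showing their sharpness.

## 2 Preliminaries

For vectors, $y\leqq z$ and $y<z$ are understood coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal H^s$ for the $s$-dimensional Hausdorff outer measure and $\dim_H$ for Hausdorff dimension. Throughout, $\ell\ge2$, and we consider

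$$(\mathrm P)\qquad \min\ f(x)=(f_1(x),\dots,f_\ell(x))\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,m\}.$$

The functions $f_i$ and $g_j$ are Fréchet differentiable. Further smoothness is stated where it is needed, and no convexity is assumed.

The contingent cone $T(C;x)$ consists of the vectors $d$ with $\operatorname{dist}(x+t_jd,C)=o(t_j)$ for some sequence $t_j\downarrow0$. For $x\in X$ put

$$\tilde L(x):=\{d\mid \nabla g_j(x)^Td\le0\text{ whenever }g_j(x)=0\},\qquad L(x):=\{d\in\tilde L(x)\mid Df(x)d\leqq0\}.$$

**Definition 2.1** *PKKT conditions* hold at $x\in X$ if there are $u>0$ and $v\geqq0$ with

$$\sum_{i=1}^{\ell}u_i\nabla f_i(x)+\sum_{j=1}^m v_j\nabla g_j(x)=0,\qquad v_jg_j(x)=0,\quad j=1,\dots,m.$$

**Lemma 2.1** PKKT conditions hold at $x\in X$ if and only if $Df(x)d=0$ for every $d\in L(x)$.

*Proof.* This is Tucker's theorem of the alternative [22]. □

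### 2.1 Proper Efficiency

**Definition 2.2** A point $\bar x\in X$ is *efficient* if no $x\in X$ has $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$. It is *Borwein-properly efficient* (BPE) if it is efficient and

$$T(f(X)+\mathbb R^\ell_+;f(\bar x))\cap(-\mathbb R^\ell_+)=\{0\}.$$

It is *locally BPE* if this holds with $X$ replaced by $X\cap O$ for some open set $O\ni\bar x$.

Let $e:=(1,\dots,1)\in\mathbb R^\ell$ and $H:=e^\perp$. Each $y\in\mathbb R^\ell$ splits as $y=\pi(y)+\tau(y)e$, where $\pi$ is the orthogonal projection onto $H$ and $\tau(y):=e^Ty/\ell$. We call $\pi(y)$ the *reference point* of $y$. For integers $q\ge1$ define

$$\sigma_q(y):=\max_{1\le i\le\ell}\frac{qy_i+e^Ty}{q+\ell}.$$

This function is positively homogeneous and 1-Lipschitz. It satisfies $\sigma_q(y+te)=\sigma_q(y)+t$, and

$$\sigma_q(y)<0\quad\text{whenever }y\leqq0,\ y\ne0.\tag{1}$$

Let $\mathcal A$ be the countable set of pairs $\alpha=(q,B)$, where $B$ is an open ball with rational centre and radius that meets $X$. Put

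$$\varphi_\alpha(y):=\inf_{x\in X\cap B}\sigma_q(f(x)-y),\qquad Y_\alpha:=\{y\mid\varphi_\alpha(y)=0\}.$$

Then $\varphi_\alpha$ is finite and 1-Lipschitz, and $\varphi_\alpha(y+te)=\varphi_\alpha(y)-t$. Hence $Y_\alpha$ is a Lipschitz graph:

$$Y_\alpha=\{a+\varphi_\alpha(a)e\mid a\in H\}.\tag{2}$$

We say that $\alpha=(q,B)$ *supports* $\bar x$ if $\bar x\in X\cap B$ and $f(\bar x)\in Y_\alpha$.

**Lemma 2.2** Every locally BPE point $\bar x$ is supported by some $\alpha\in\mathcal A$.

*Proof.* It suffices to find $q$ such that $\sigma_q(f(x)-f(\bar x))\ge0$ for all feasible $x$ near $\bar x$. If there is none, there are feasible points $x_q\to\bar x$ such that $w_q:=f(x_q)-f(\bar x)$ satisfies $\sigma_q(w_q)<0$. Then $w_q\neq0$, $w_q\to0$, and $(w_q)_i+e^Tw_q/q<0$ for all $i$. A cluster point of $w_q/\|w_q\|$ is therefore a unit vector in $T(f(X\cap O);f(\bar x))\cap(-\mathbb R_+^\ell)$, for every open $O\ni\bar x$. This contradicts Definition 2.2. □

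The next lemma will be used to verify proper efficiency in examples.

**Lemma 2.3** If $\bar x\in X$ and $e^Tw\ge-\frac12\|w\|$ for all $w\in f(X)-f(\bar x)$, then $\bar x$ is BPE.

*Proof.* The function $\beta(w):=e^Tw+\frac12\|w\|$ is continuous and positively homogeneous. Since $e^Tp\ge\|p\|$ for $p\geqq0$, it is coordinatewise nondecreasing, and it is negative on $-\mathbb R^\ell_+\setminus\{0\}$. By assumption it is nonnegative on $f(X)+\mathbb R^\ell_+-f(\bar x)$, and hence on the contingent cone to this set at $0$. □

### 2.2 Regularity Conditions

With $M^i:=\{z\in X\mid f_i(z)\le f_i(x)\}$, the condition GARC of [5, 6] at $x$ reads $L(x)\subseteq\bigcap_iT(M^i;x)$. We replace its right-hand side by larger cones.

**Definition 2.3** For $x\in X$ and $k\ge1$, let

$$T_k(x):=\bigcap\{\operatorname{cl}(T(X;x)+V)\mid V\text{ a subspace of }\mathbb R^n,\ \operatorname{codim}V\le k\}.$$

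The *regularity condition* $(R_k)$ holds at $x$ if $L(x)\subseteq T_k(x)$. The *constraint qualification* $(G_k)$ holds at $x$ if $\tilde L(x)\subseteq T_k(x)$.

**Remark 2.1** We have $T_1(x)\supseteq T_2(x)\supseteq\dots\supseteq T(X;x)$. Therefore GARC implies every $(R_k)$, and Abadie's qualification $\tilde L(x)=T(X;x)$ implies every $(G_k)$. Clearly $(G_k)$ implies $(R_k)$.

For $a\in\mathbb R^n$ the cone $a^TT(X;x)\subseteq\mathbb R$ is closed and convex. The separation theorem then gives $T_1(x)=\operatorname{cl}\operatorname{conv}T(X;x)$. Thus $(G_1)$ is Guignard's qualification.

In general, $(G_k)$ says that every system of $k$ strict homogeneous linear inequalities that is solvable in $\tilde L(x)$ is solvable in $T(X;x)$. For one implication, take for $V$ the kernel of the system. For the other, enclose a vector $d\notin\operatorname{cl}(T(X;x)+V)$ in a thin open simplicial cone of $\mathbb R^n/V$. So $(G_k)$ is a primal form of the condition of Haeser and Ramos [13] for $k$ objectives. Here we use it with more than $k$ objectives.

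**Example 2.1** (a) Consider the complementarity constraints $-x_1\le0$, $-x_2\le0$, $x_1x_2\le0$. At a point with $x_1=x_2=0$ we have $T(X;x)=X$ and $\tilde L(x)=\operatorname{conv}X$. Hence $(G_1)$ holds there and $(G_2)$ fails.

(b) Let $X$ be the set of vectors with at most $\kappa<n$ nonzero entries, described by $\pm\prod_{i\in J}x_i\le0$ for $|J|=\kappa+1$. If $x$ has at most $\kappa-k$ nonzero entries, then $\tilde L(x)=\mathbb R^n$, so Abadie's qualification fails. However, $T(X;x)$ contains all vectors with at most $k$ nonzero entries. These fill $\mathbb R^n/V$ whenever $\operatorname{codim}V\le k$, so $(G_k)$ holds.

The following lemma shows that each direction along which the front is flat lowers the required order of regularity by one.

**Lemma 2.4** Let $\alpha=(q,B)$ support $\bar x$. Write $\bar y:=f(\bar x)$, $A:=Df(\bar x)$ and $T:=T(X;\bar x)$.

(a) Suppose that $t_j\downarrow0$, $\operatorname{dist}(\bar x+t_jd,X)=o(t_j)$ and $\varphi_\alpha(\bar y-t_jv)=o(t_j)$. Then $\sigma_q(Ad+v)\ge0$. In particular, $\sigma_q\ge0$ on $AT$.

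(b) Suppose that $(R_k)$ holds at $\bar x$, and that $\sigma_q\ge0$ on $AT+V$ for a subspace $V\subseteq\mathbb R^\ell$ with $\dim V\ge\ell-k$. Then PKKT conditions hold at $\bar x$.

(c) If $V$ is a subspace and $\varphi_\alpha(\bar y+tv)=o(t)$ as $t\to0$ for every $v\in V$, then $\sigma_q\ge0$ on $AT+V$.

*Proof.* (a) Choose $x_j\in X$ with $x_j=\bar x+t_jd+o(t_j)$. For large $j$ we have $x_j\in B$, so

$$\varphi_\alpha(\bar y-t_jv)\le\sigma_q(f(x_j)-\bar y+t_jv)=t_j\sigma_q(Ad+v)+o(t_j).$$

Divide by $t_j$ and let $j\to\infty$. The last assertion is the case $v=0$.

(b) Let $d\in L(\bar x)$. The subspace $A^{-1}V$ has codimension at most $k$, so $d\in\operatorname{cl}(T+A^{-1}V)$. Hence $Ad\in\operatorname{cl}(AT+V)$ and $\sigma_q(Ad)\ge0$. Since $Ad\leqq0$, property (1) gives $Ad=0$. Now apply Lemma 2.1.

(c) This follows from (a). □

## 3 Main Results

For $1\le k\le\ell$, the *exceptional set of order $k$* is

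$$\mathcal E_k:=\{f(x)\mid x\text{ is locally BPE},\ (R_k)\text{ holds at }x,\text{ and PKKT conditions fail at }x\}.$$

Thus, if $y\notin\mathcal E_k$, PKKT conditions hold at every locally BPE point with value $y$ that satisfies $(R_k)$. Note that $\mathcal E_\ell\subseteq\dots\subseteq\mathcal E_1$.

### 3.1 Proper Karush-Kuhn-Tucker Conditions at Properly Efficient Points

A set $\mathcal E\subseteq\mathbb R^\ell$ is *purely $s$-unrectifiable* if $\mathcal H^s(\mathcal E\cap\gamma(\mathbb R^s))=0$ for every Lipschitz map $\gamma:\mathbb R^s\to\mathbb R^\ell$. For $s=0$ this means that $\mathcal E$ is empty.

**Theorem 3.1** *For every $k=1,\dots,\ell$, the set $\mathcal E_k$ is purely $(\ell-k)$-unrectifiable. In particular, $\mathcal E_\ell=\emptyset$ and $\mathcal H^{\ell-1}(\mathcal E_1)=0$.*

*Proof.* For $k=\ell$, apply Lemma 2.2 and Lemma 2.4(a),(b) with $V=\{0\}$.

Let $s:=\ell-k\ge1$, and let $\gamma:\mathbb R^s\to\mathbb R^\ell$ be Lipschitz. Let $Z$ be the set of points $z\in\mathbb R^s$ such that

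- $\gamma$ is differentiable at $z$ and $D\gamma(z)$ has rank $s$;
- $D(\varphi_\alpha\circ\gamma)(z)=0$ for every $\alpha\in\mathcal A$ with $\gamma(z)\in Y_\alpha$.

A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. Since $\mathcal A$ is countable, $\mathbb R^s\setminus Z$ is the union of a null set and a set on which $\operatorname{rank}D\gamma<s$. By the area formula [23, 3.2.3], $\mathcal H^s(\gamma(\mathbb R^s\setminus Z))=0$.

It remains to show that $\gamma(z)\notin\mathcal E_k$ for $z\in Z$. Suppose that $\gamma(z)=f(\bar x)=:\bar y$, where $\bar x$ is locally BPE and satisfies $(R_k)$. By Lemma 2.2, some $\alpha$ supports $\bar x$. Since $\varphi_\alpha$ is Lipschitz, for every $h\in\mathbb R^s$ we have

$$\varphi_\alpha(\bar y+tD\gamma(z)h)=\varphi_\alpha(\gamma(z+th))+o(t)=o(t).$$

The range $V$ of $D\gamma(z)$ has dimension $\ell-k$. Parts (c) and (b) of Lemma 2.4 give PKKT conditions at $\bar x$, as required.

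Finally, Lemma 2.2 and (2) show that $\mathcal E_1$ is covered by countably many Lipschitz images of $\mathbb R^{\ell-1}$. Hence $\mathcal H^{\ell-1}(\mathcal E_1)=0$. □

**Corollary 3.1** (a) ([6, Theorem 3.2]) *PKKT conditions hold at every BPE point at which GARC holds.*

(b) *If Guignard's qualification holds at every BPE point, then PKKT conditions hold at all BPE points whose values lie outside an $\mathcal H^{\ell-1}$-null set.*

*Proof.* Combine Theorem 3.1 with Remark 2.1. □

Constraints are often analytic even when the objectives are not, as in Example 2.1. The exceptional set is then much smaller.

**Theorem 3.2** *Assume that $g_1,\dots,g_m$ are real analytic, and let $1\le k\le\ell-1$.*

(a) *If $f$ is of class $C^r$ with $r\ge1$, then $\dim_H\mathcal E_k\le\ell-k-1+n/r$. If $f$ is of class $C^\infty$, then $\dim_H\mathcal E_k\le\ell-k-1$.*

(b) *For every differentiable $f$, the set $\mathcal E_{\ell-1}$ is at most countable. It is finite if $f$ and $g$ are polynomial.*

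*Proof.* (a) The closed semianalytic set $X$ has a locally finite partition into analytic manifolds satisfying Whitney's condition (a) [24]. This means that if $x_j\in S'$ converge to $x\in S$, where $S$ and $S'$ are strata, then every limit of the tangent spaces $T_{x_j}S'$ contains $T_xS$.

Let $x\in S$ and $v\in T_xS$. Since $T_{x'}S'\subseteq T(X;x')$ for $x'\in S'$, it follows that $\operatorname{dist}(v,T(X;x'))\to0$ as $x'\to x$ in $X$. By [25, Theorem 6.26], $v$ is a Clarke tangent vector. That is, whenever $x_j\to x$ in $X$ and $t_j\downarrow0$, there are $v_j\to v$ with $x_j+t_jv_j\in X$. Taking $x_j=x+t_jd+o(t_j)$ with $d\in T(X;x)$, we obtain

$$T(X;x)+T_xS\subseteq T(X;x).\tag{3}$$

Now let $\bar x\in S$ be locally BPE and satisfy $(R_k)$, and let $(q,B)$ support it. Put $V:=Df(\bar x)T_{\bar x}S$. By (3) and Lemma 2.4(a), $\sigma_q\ge0$ on $Df(\bar x)T(X;\bar x)+V$. If $\dim V\ge\ell-k$, then Lemma 2.4(b) gives PKKT conditions. Hence, with $\nu:=\ell-k-1$,

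$$\mathcal E_k\subseteq\bigcup_S f\big(\{x\in S\mid\operatorname{rank}D(f|_S)(x)\le\nu\}\big),$$

and the union is countable. If $p:=\dim S\le\nu$, then $\dim_Hf(S)\le\nu$. If $p>\nu$, the corresponding term is $\mathcal H^{\nu+(p-\nu)/r}$-null by the Sard-Federer theorem [23, 3.4.3]. This proves (a).

(b) We first recall a classical fact. For any $Y\subseteq\mathbb R^\ell$, there are at most countably many $y\in Y$ such that $T(Y;y)$ contains no line.

Indeed, for such a point the unit vectors of $T(Y;y)$ form a compact set disjoint from its negative. This set lies in a finite union $O$ of rational open balls with $O\cap(-O)=\emptyset$. There is an integer $j$ such that $(y'-y)/\|y'-y\|\in O$ whenever $y'\in Y$ and $0<\|y'-y\|<1/j$. Two distinct points with the same pair $(O,j)$ are at distance at least $1/j$, and there are countably many pairs. The fact follows.

Let $\bar x$ satisfy $(R_{\ell-1})$ and be supported by $\alpha=(q,B)$. Suppose that $T(Y_\alpha;\bar y)$ contains a line $V$, where $\bar y=f(\bar x)$. Take $d\in T(X;\bar x)$ and $v\in V$. The bounded subanalytic function $t\mapsto\operatorname{dist}(\bar x+td,X)/t$ has a limit as $t\downarrow0$, by the monotonicity theorem [26]. This limit is $0$ because $d\in T(X;\bar x)$. Since $-v\in T(Y_\alpha;\bar y)$, there are $t_j\downarrow0$ with $\varphi_\alpha(\bar y-t_jv)=o(t_j)$. Parts (a) and (b) of Lemma 2.4 now give PKKT conditions at $\bar x$.

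Thus each point of $\mathcal E_{\ell-1}$ lies in some $Y_\alpha$ whose contingent cone at that point contains no line. So $\mathcal E_{\ell-1}$ is at most countable. For polynomial data it is also semialgebraic, by the Tarski-Seidenberg theorem, and hence finite. □

In particular, a polynomial problem with two objectives that satisfies Guignard's qualification has PKKT multipliers at all BPE points, apart from those with finitely many values.

The next example shows that $\ell-k$ cannot be lowered in Theorem 3.1, and that the bound $\ell-k-1$ in Theorem 3.2 is attained.

**Example 3.1** Let $1\le k\le\ell-1$. Split $H$ orthogonally as $Z\oplus W$, with $\dim Z=\ell-k-1$ and $\dim W=k$. Let $P$ be the orthogonal projection of $\mathbb R^\ell$ onto $W$. Take $n=\ell$ and

$$f(y)=y,\qquad g(y)=(e^Ty)^2-\tfrac14\|Py\|^2.$$

The gradient of $g$ vanishes exactly on $Z$. So Abadie's qualification holds on $X\setminus Z$, and by Theorem 3.1 these points contribute nothing to $\mathcal E_k$.

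Let $z\in Z$. Then $X-z=X=T(X;z)$, and $z$ is BPE by Lemma 2.3. PKKT conditions fail at $z$ because $\nabla g(z)=0$.

A subspace $V$ of codimension at most $k$ contains a nonzero vector $v\in W\oplus\mathbb Re$. Fix $y\in\mathbb R^\ell$. If $e^Tv\neq0$, then $y+sv\in H\subseteq X$ for some $s$. Otherwise $v\in W$, and $y+sv\in X$ for large $s$. Hence $X+V=\mathbb R^\ell$.

Therefore $(G_k)$ holds at every feasible point, and $\mathcal E_k=Z$ has dimension $\ell-k-1$.

### 3.2 Measures for Which the Exceptional Set Is Negligible

Suppose that a reference point is drawn from a distribution $\mu$ on $H$. We determine when order $k$ suffices with probability one.

Alberti and Marchese [20] associate with every finite Borel measure $\mu$ on $H$ a Borel field of subspaces $W_\mu(a)\subseteq H$, called its *decomposability bundle*. It is the minimal field containing the tangent lines of all families of 1-rectifiable measures whose integral is absolutely continuous with respect to $\mu$. We use the following published facts.

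**(F1)** [20, Theorem 1.1(i)] For every Lipschitz function $\psi:H\to\mathbb R$, the restriction of $\psi$ to $a+W_\mu(a)$ is differentiable at $a$ for $\mu$-almost every $a$.

**(F2)** [20, Proposition 2.9] If $\mu$ is concentrated on a purely 1-unrectifiable Borel set, then $W_\mu(a)=\{0\}$ almost everywhere.

**(F3)** For every $\varepsilon>0$ there is a Lipschitz function $\psi:H\to\mathbb R$ with the following property. For all $a$ outside a set of measure less than $\varepsilon$, there are $r_j\downarrow0$ such that

$$\frac{\psi(a+r_jw)-\psi(a)}{r_j}\to-\operatorname{dist}(w,W_\mu(a))\quad\text{uniformly for }w\in H,\ \|w\|<1.$$

This is [21, Theorem 1.4(II) of the arXiv version], applied to the admissible blow-ups $-\operatorname{dist}(\cdot,W_\mu(a))$.

**Theorem 3.3** *Let $1\le k\le\ell-1$, and let $\mu$ be a finite Borel measure on $H$. The following statements are equivalent.*

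(i) *$\dim W_\mu(a)\ge\ell-k$ for $\mu$-almost every $a$.*

(ii) *$\pi(\mathcal E_k)$ is $\mu$-null for every problem (P) with $\ell$ objectives.*

(iii) *$\pi(\mathcal E_k)$ is $\mu$-null for every problem (P) with $n=\ell$, $f(y)=y$, and a single $C^\infty$ constraint that satisfies $(G_k)$ at all feasible points.*

*Proof.* (i)⇒(ii). By (F1), for almost every $a$ the space $W:=W_\mu(a)$ has dimension at least $\ell-k$, and every $\varphi_\alpha$ is differentiable at $a$ along $W$. Fix such a point $a$.

Suppose that $a=\pi(f(\bar x))$, where $\bar x$ is locally BPE and satisfies $(R_k)$. Let $\alpha$ support $\bar x$, and let $\lambda:W\to\mathbb R$ be the derivative of $\varphi_\alpha$ at $a$ along $W$. By (2), $f(\bar x)=a+\varphi_\alpha(a)e$. For $w\in W$ and $v=w+\lambda(w)e$ we get

$$\varphi_\alpha(f(\bar x)+tv)=\varphi_\alpha(a+tw)-\varphi_\alpha(a)-t\lambda(w)=o(t).$$

These vectors $v$ form a subspace of dimension $\dim W$. Lemma 2.4 gives PKKT conditions at $\bar x$, so $a\notin\pi(\mathcal E_k)$.

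(ii)⇒(iii) is immediate.

(iii)⇒(i). Assume that (i) fails. Put $\delta:=1/(4\ell)$. By (F3), inner regularity and scaling, there are a compact set $F\subseteq H$ with $\mu(F)>0$, a $\delta$-Lipschitz function $\psi:H\to\mathbb R$ and a number $c>0$ with the following property. Every $a\in F$ has $\dim W_\mu(a)<\ell-k$, and for some $r_j\downarrow0$,

$$\frac{\psi(a+r_jw)-\psi(a)}{r_j}\to-c\operatorname{dist}(w,W_\mu(a)),\qquad w\in H,\ \|w\|<1.\tag{4}$$

Let $\hat F:=\{a+\psi(a)e\mid a\in F\}$. We construct a problem as in (iii) with $\hat F\subseteq\mathcal E_k$.

*Step 1: smoothing outside $\hat F$.* Let $\Omega:=\mathbb R^\ell\setminus\hat F$ and $\Psi:=\psi\circ\pi$. Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $\Omega$ with compact supports in $\Omega$. Choose mollifications $\rho_j$ of $\Psi$ with

$$\|\rho_j-\Psi\|_\infty\le\min\Big\{\operatorname{dist}(\operatorname{supp}\chi_j,\hat F)^2,\ \frac{2^{-j}\delta}{1+\|\nabla\chi_j\|_\infty}\Big\}.$$

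Set $\rho:=\sum_j\chi_j\rho_j$ on $\Omega$ and $\rho:=\Psi$ on $\hat F$. Then

$$|\rho(y)-\Psi(y)|\le\operatorname{dist}(y,\hat F)^2,\tag{5}$$

so $\rho$ is continuous. On $\Omega$ it is smooth, and

$$\nabla\rho=\sum_j\chi_j\nabla\rho_j+\sum_j(\rho_j-\Psi)\nabla\chi_j$$

has norm at most $2\delta$. It follows that $\rho$ is $2\delta$-Lipschitz on $\mathbb R^\ell$. To see this on a segment that meets $\hat F$, split the segment at its first and last points in $\hat F$, where $\rho=\Psi$.

*Step 2: the constraint.* Each function $\chi_j(\rho-\tau)$ is smooth with compact support in $\Omega$. Choose $c_j>0$ with $c_j\|\chi_j(\rho-\tau)\|_{C^j}\le2^{-j}$, and define

$$g:=\sum_jc_j\chi_j(\rho-\tau).$$

Then $g\in C^\infty(\mathbb R^\ell)$, and both $g$ and $\nabla g$ vanish on $\hat F$. On $\Omega$, the function $g$ is the product of $\rho-\tau$ and a positive smooth function. Since $\rho=\tau$ on $\hat F$, the feasible set is $X=\{y\mid\rho(y)\le\tau(y)\}$.

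On $\Omega$ we have $\nabla(\rho-\tau)=\nabla\rho-e/\ell\ne0$. So $\nabla g\neq0$ at the zeros of $g$ in $\Omega$, and Abadie's qualification holds on $X\setminus\hat F$.

*Step 3: the points of $\hat F$.* Let $\bar y=a+\psi(a)e\in\hat F$. For $y\in X$,

$$e^T(y-\bar y)\ge\ell(\rho(y)-\rho(\bar y))\ge-\tfrac12\|y-\bar y\|.$$

By Lemma 2.3, $\bar y$ is BPE for $f(y)=y$. PKKT conditions fail at $\bar y$ because $\nabla g(\bar y)=0$. It remains to verify $(G_k)$ at $\bar y$.

Put $W:=W_\mu(a)$ and

$$C:=\{w+te\mid w\in H,\ t>-c\operatorname{dist}(w,W)\}.$$

If $w+te\in C$ and $\|w\|<1$, then (4) and (5) give

$$(\rho-\tau)(\bar y+r_j(w+te))=r_j\big(-c\operatorname{dist}(w,W)-t+o(1)\big),$$

which is negative for large $j$. By homogeneity, $C\subseteq T(X;\bar y)$.

Let $V\subseteq\mathbb R^\ell$ be a subspace with $\dim V\ge\ell-k>\dim W$. If $e\in V$, then $C+V=\mathbb R^\ell$. Otherwise $\pi$ is injective on $V$, so $V$ contains a vector $v=w+te$ with $w\in H\setminus W$. After a change of sign we may assume $t\ge0$. For any $y$ and $s\ge0$ we have $\tau(y+sv)\ge\tau(y)$, while $\operatorname{dist}(\pi(y)+sw,W)\to\infty$ as $s\to\infty$. Thus $y+sv\in C$ for large $s$, and again $C+V=\mathbb R^\ell$.

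Hence $T_k(\bar y)=\mathbb R^\ell$, and $(G_k)$ holds on all of $X$. We conclude that $F\subseteq\pi(\mathcal E_k)$, so (iii) fails. □

The next corollary shows that "measure zero" is the best possible conclusion in Corollary 3.1(b), and that analyticity cannot be replaced by smoothness in Theorem 3.2.

**Corollary 3.2** (a) *A finite Borel measure $\mu$ on $H$ gives measure zero to $\pi(\mathcal E_1)$ for every problem (P) if and only if it is absolutely continuous with respect to Lebesgue measure on $H$.*

(b) *For every $k\le\ell-1$ there is a problem with linear objectives and one $C^\infty$ constraint, satisfying $(G_k)$ at all feasible points, for which $\dim_H\mathcal E_k=\ell-1$.*

*Proof.* (a) Sufficiency follows from Theorem 3.1. Conversely, Theorem 3.3 gives $W_\mu=H$ almost everywhere. By (F1), every Lipschitz function on $H$ is then differentiable $\mu$-almost everywhere. De Philippis and Rindler [27, Theorem 1.14] proved that such a measure is absolutely continuous.

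(b) Let $K\subset\mathbb R$ be a Cantor set whose $j$-th stage consists of $2^j$ intervals of length $2^{-j}/(j+1)$. It is Lebesgue-null. Its natural probability measure gives mass $O(r^\theta)$ to intervals of length $r$, for every $\theta<1$. In orthonormal coordinates on $H$, let $\mu$ be the product of $\ell-1$ copies of this measure. Every set of positive outer $\mu$-measure then has dimension $\ell-1$.

The set $K^{\ell-1}$ is purely 1-unrectifiable, because all its coordinate projections are null. By (F2), statement (i) of Theorem 3.3 fails, and hence so does (iii). The resulting problem has $\dim_H\mathcal E_k\ge\ell-1$, and Theorem 3.1 gives equality. □

### 3.3 Proper Karush-Kuhn-Tucker Conditions without Proper Efficiency

Let $U:=f(X)+\mathbb R^\ell_+$ be the *upper image*, and let $E$ be the set of values of efficient points. Equivalently, $E$ is the set of minimal points of $U$. The next result is stated relative to $E$, so it is informative even when $\mathcal H^{\ell-1}(E)=0$.

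**Theorem 3.4** *Assume that $f$ and $g$ are of class $C^1$, that $U$ is closed, and that $(R_1)$ holds at every BPE point.*

(a) *There is a dense $G_\delta$ subset $G$ of $E$ such that PKKT conditions hold at every $x\in X$ with $f(x)\in G$.*

(b) *If $X$ is compact, there is a relatively open dense subset of $E$ in which every point is the value of an efficient point satisfying PKKT conditions.*

*Proof.* *Step 1: a dense set of good values.* Let $D$ be the set of $y\in E$ for which some $u>0$ satisfies $u^Tw\ge0$ for all $w\in T(U;y)$.

Suppose that $x\in X$ and $f(x)\in D$. Then $x$ is BPE. Since $Df(x)T(X;x)\subseteq T(U;f(x))$, we have $u^TDf(x)d\ge0$ for all $d\in\operatorname{cl}\operatorname{conv}T(X;x)$. By $(R_1)$ this applies to every $d\in L(x)$, and it forces $Df(x)d=0$. So PKKT conditions hold at $x$.

To see that $D$ is dense in $E$, fix $\bar y\in E$. Let $y^j$ minimize

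$$\Phi_j(y):=\sum_{i=1}^\ell\exp(j(y_i-\bar y_i))$$

over the compact set $\{y\in U\mid\|y-\bar y\|\le1\}$. From $\Phi_j(y^j)\le\ell$ we get $y^j\leqq\bar y+\frac{\ln\ell}{j}e$. Since $U$ is closed and $\bar y$ is minimal, $y^j\to\bar y$.

For large $j$, the point $y^j$ is therefore a local minimizer of $\Phi_j$ on $U$. So $u:=\nabla\Phi_j(y^j)>0$ satisfies $u^Tw\ge0$ on $T(U;y^j)$. If $y\in U$ and $y\leqq y^j$, the segment joining these points lies in $U$. Then $u^T(y-y^j)\ge0$, whence $y=y^j$. Thus $y^j\in E$, and so $y^j\in D$.

*Step 2: the set where PKKT conditions fail.* Let $N\subseteq X$ be this set. By the Tarski-Seidenberg theorem, failure of PKKT conditions is a semialgebraic condition on $(g(x),Df(x),Dg(x))$. Semialgebraic sets are finite unions of locally closed sets, and these data are continuous in $x$. Hence $N$ is a finite union of locally closed sets. By Step 1, $f(N)\cap D=\emptyset$.

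*Step 3: proof of (a).* By Step 2, $f(N)$ is a countable union of compact sets. Each of them misses $D$, so its trace on $E$ is closed and nowhere dense in $E$. With $e_i$ the unit vectors,

$$E=U\setminus\bigcup_{i=1}^{\ell}\bigcup_{q\ge1}(U+e_i/q).$$

So $E$ is a $G_\delta$ subset of $\mathbb R^\ell$, and hence a Baire space. Take $G:=E\setminus f(N)$.

*Step 4: proof of (b).* We use the standard device of an irreducible restriction of $f$. Let $\bar E:=\operatorname{cl}E\subseteq f(X)$. By compactness and Zorn's lemma, there is a minimal compact set $S\subseteq X$ with $f(S)=\bar E$.

Let $O$ be a nonempty relatively open subset of $S$. By minimality, $\bar E\setminus f(S\setminus O)$ is nonempty and open in $\bar E$, so it meets $D$. Hence $O$ contains a point outside $N$. Thus $N\cap S$ has empty interior in $S$. A locally closed set with empty interior is nowhere dense, so by Step 2 the set $S_0:=\operatorname{cl}(N\cap S)$ is nowhere dense in $S$.

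Suppose that $f(S_0)$ contains a nonempty relatively open subset $O'$ of $\bar E$. Then the compact set $S_0\cup(S\setminus f^{-1}(O'))$ is mapped onto $\bar E$, so it equals $S$. This gives $S\cap f^{-1}(O')\subseteq S_0$, which is impossible because $S_0$ is nowhere dense.

Consequently $E\setminus f(S_0)$ is open and dense in $E$. Each of its points is the value of a point of $S\setminus N$. □

Under this generic requirement, the gap between scalar and multiobjective problems observed in [11, 12] disappears.

**Corollary 3.3** *Let $g$ be of class $C^1$ and fix $\ell\ge2$. The conclusion of Theorem 3.4(a) holds for every $C^1$ map $f:\mathbb R^n\to\mathbb R^\ell$ with closed upper image if and only if Guignard's qualification holds at every point of $X$.*

*Proof.* Sufficiency follows from Theorem 3.4. Suppose that Guignard's qualification fails at $\bar x$. By separation, there are $d\in\tilde L(\bar x)$ and $p\in\mathbb R^n$ with $p^Td<0$ and $p^Tz\ge0$ for all $z\in T(X;\bar x)$. By [25, Theorem 6.11], there is a $C^1$ function $h$ with $\nabla h(\bar x)=p$ whose unique minimizer on $X$ is $\bar x$.

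Take $f:=(h,\dots,h)$. Then $U=f(\bar x)+\mathbb R^\ell_+$ is closed and $E=\{f(\bar x)\}$. Since $d\in L(\bar x)$ and $Df(\bar x)d\ne0$, PKKT conditions fail at $\bar x$. □

**Example 3.2** Theorems 3.1 and 3.4 cannot be merged into a statement about almost every efficient value. Let $\omega\ge0$ be a $C^\infty$ function on $\mathbb R$ that vanishes exactly on a nowhere dense compact set $K$ of positive measure. Consider the unconstrained problem with

$$f(x)=\Big(x,\,-\int_0^x\omega(t)\,dt\Big).$$

Every point is efficient, and $U$ is closed. PKKT conditions fail exactly on $K$, and $\mathcal H^1(f(K))>0$.

**Remark 3.1** The table summarizes the results for BPE points. Its last row contains the theorem of [6].

| Regularity | $\mathcal E_k$ for differentiable data | $\mathcal E_k$ for analytic $g$ and $C^\infty$ $f$ |
|---|---|---|
| $(R_1)$, implied by Guignard's qualification | $\mathcal H^{\ell-1}$-null | dimension at most $\ell-2$ |
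| $(R_k)$, $k<\ell$ | purely $(\ell-k)$-unrectifiable | dimension at most $\ell-k-1$ |
| $(R_{\ell-1})$ | purely 1-unrectifiable | at most countable |
| $(R_\ell)$, implied by GARC | empty | empty |
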